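\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,bm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}[lem]{Proposition}
\newtheorem{cor}[lem]{Corollary}
\newtheorem{ass}{Assumption}
\theoremstyle{definition}
\newtheorem{defn}[lem]{Definition}
\newtheorem{rem}[lem]{Remark}
\def\R{\mathbb R}\def\E{\mathbb E}\def\P{\mathbb P}\def\GG{\mathbb G}
\def\Sph{\mathbb S^{d-1}}\def\sN{\mathsf N}\def\sE{\mathsf E}
\def\xx{\bm x}\def\ww{\bm w}\def\vv{\bm v}\def\bg{\bm g}\def\zz{\bm z}\def\bb{\bm b}
\def\bze{\bm\zeta}\def\XX{\bm X}\def\bA{\bm A}\def\bS{\bm S}\def\bV{\bm V}
\def\bP{\bm P}\def\bQ{\bm Q}\def\bM{\bm M}\def\bO{\bm O}\def\id{\bm I}
\def\ow{\overline{\bm w}}\def\one{\mathbf 1}\def\ii{\mathrm i}\def\de{\mathrm d}
\def\cK{\mathscr K}\def\cU{\mathscr U}\def\cL{\mathscr L}\def\cuF{\mathscr F}
\def\cF{\mathcal F}\def\cH{\mathcal H}\def\cC{\mathcal C}\def\cS{\mathcal S}\def\cN{\mathcal N}
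\def\He{\mathrm{He}}\def\Tr{\operatorname{Tr}}\def\Var{\operatorname{Var}}
\def\Law{\operatorname{Law}}\def\op{\mathrm{op}}\def\veps{\varepsilon}
\def\<{\langle}\def\>{\rangle}
\allowdisplaybreaks

\begin{document}

\title{Spurious projections in high dimension:\\
From a limit shape to the exact discrepancy of halfspaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Draw $n$ independent points in $\R^d$ and project them onto every line. How far can the
empirical distribution of a projection be from its population counterpart, and which shapes
can the deviation take?

We determine the first-order answers when $d\to\infty$ and $n/d\to\infty$, at arbitrary rates.
For Gaussian data, the deviations of the distribution functions, multiplied by $\sqrt{n/d}$,
fill out a deterministic compact convex set, an explicit intersection of ellipsoids. The largest
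Kolmogorov--Smirnov distance, that is, the discrepancy of the sample over halfspaces, is
$(\kappa_*+o(1))\sqrt{d/n}$, where
\[
\kappa_*=\frac1{\sqrt{2\pi}}\Big(1+\frac{\pi+2\log(1+\sqrt2)}{2\sqrt2}\Big)\approx1.0907 .
\]
A direction that nearly attains this value can be found in time $O(nd)$.

The constant $\kappa_*$ is universal. It is the same for every log-concave density, for the
Boolean cube, and for polynomial threshold functions of Gaussian data. The main step is a
central limit theorem that covers all directions at once: if quadratic forms concentrate, every
projection is asymptotically one of $e^{o(d)}$ fixed projections plus an independent Gaussian.
\end{abstract}

\tableofcontents

\section{Introduction and main results}

\subsection{The Gaussian null model}

Projection pursuit \cite{FT74} searches a cloud of points $\xx_1,\dots,\xx_n\in\R^d$ for a
direction along which the histogram is unusual. The search returns something even when the
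data are pure noise, so its output can only be judged against what noise produces \cite{Hub85}.

Let the $\xx_i$ be i.i.d.\ with law $\nu$. For a unit vector $\ww$, let $F_{\ww}$ be the
distribution function of $\<\ww,\xx\>$ under $\nu$, and $\hat F_{\ww}$ its empirical version. Set
\begin{equation}
U_{n,\ww}:=\sqrt{n/d}\,\big(\hat F_{\ww}-F_{\ww}\big),\qquad
D_n:=\sup_{\ww\in\Sph}\|\hat F_{\ww}-F_{\ww}\|_\infty .
\end{equation}
Thus $D_n$ is the largest error made by the sample in estimating the probability of a halfspace.
Vapnik--Chervonenkis theory gives $\E D_n\le C\sqrt{d/n}$ for every $\nu$ \cite{VW96}.

For $\nu=\sN(\bm0,\id_d)$, Diaconis and Freedman \cite{DF84} showed that $D_n$ vanishes when
$n/d\to\infty$, but not when $n/d\to\alpha<\infty$. In the second regime, write $\cuF_{1,\alpha}$
for the set of laws that are weak limits in probability of the empirical distribution along a
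data-dependent direction. Bickel, Kur and Nadler \cite{BKN18} and Montanari and Zhou \cite{MZ22}
proved, respectively, that
\begin{align}
\sup_{P\in\cuF_{1,\alpha}}d_{\rm KS}(P,\sN(0,1))&\le C\sqrt{(\log\alpha)/\alpha}
\quad\text{for large }\alpha,\label{eq:BKN}\\
\sup_{P\in\cuF_{1,\alpha}}W_2(P,\sN(0,1))&=1/\sqrt\alpha .\label{eq:MZ}
\end{align}
The paper \cite{MZ22} also gives an outer bound that combines the Wasserstein distance with the
Kullback--Leibler (KL) divergence, and an inner bound in terms of the $\chi^2$ and KL divergences.
These do not determine the shape of the set, even to first order in $1/\sqrt\alpha$. Later work in
the proportional regime formulated a Parisi-type conjecture for its convex hull and studied the
part that algorithms can reach \cite{MZ24,HSS26}.

We work throughout the high-dimensional regime in which $D_n$ vanishes:
\begin{equation}\label{eq:regime}
d\to\infty,\qquad n/d\to\infty .
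\end{equation}
For Gaussian data our results are as follows.
\begin{description}
\item[Limit shape.] The random set $\{U_{n,\ww}:\ww\in\Sph\}$ converges in Hausdorff distance,
for the uniform norm, to an explicit compact convex set $\cU$. The convergence holds for the set
itself, without taking a convex hull. The two outer bounds of \cite{MZ22} correspond to the
simplest ellipsoids in a family whose intersection is $\cU$.
\item[Kolmogorov--Smirnov radius.] In probability, $\sqrt{n/d}\,D_n$ converges to
\begin{equation}\label{eq:kappa}
\kappa_*:=\frac1{\sqrt{2\pi}}\Big(1+\frac{\pi+2\log(1+\sqrt2)}{2\sqrt2}\Big).
\end{equation}
The left-hand side of \eqref{eq:BKN} is $(\kappa_*+o(1))/\sqrt\alpha$ as $\alpha\to\infty$.
\item[Linear-time algorithm.] A bounded number of matrix-vector products finds a halfspace with
discrepancy at least $(\kappa_*-\veps)\sqrt{d/n}$.
\end{description}

\subsection{General null models}

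For many non-Gaussian laws, most projections are nearly Gaussian \cite{Sud78,DF84,Kla07}. This
says little about $D_n$, since the maximizing direction is chosen after seeing the data. Gaussian
universality results such as \cite{MS22} restrict the optimization to directions in which a
central limit theorem holds. We analyze the remaining directions as well.
\begin{description}
\item[A central limit theorem for all directions.] If quadratic forms concentrate under $\nu$,
the sphere splits into $e^{o(d)}$ cells. Within a cell, all projections share one common
component, and what remains is jointly Gaussian and independent of it.
\item[Universality.] The limit \eqref{eq:kappa} holds for all log-concave densities, for
independent coordinates under mild conditions, for the Boolean cube, and for polynomial features.
\item[Fitting random labels.] The smallest training error of a linear classifier on labels that
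are pure noise is $1/2-(\kappa_*+o(1))\sqrt{d/n}$.
\end{description}

The limit shape is described by the ground states of spherical spin glasses, a connection with
several precedents. Sun \cite{Sun91} approximated projection indices by Gaussian fields in fixed
dimension. Dembo, Montanari and Sen \cite{DMS17} obtained a spin glass constant for cuts of random
graphs of large degree. Closest to our setting is the non-rigorous replica analysis of the minimum
error of a perceptron, begun by Gardner and Derrida \cite{GD88}. Gy\"orgyi and Reimann \cite{GR00}
observed that at large load and temperature this problem reduces to a spherical spin glass with
continuous replica symmetry breaking. To our knowledge, neither the limit set nor the limit of
$\sqrt{n/d}\,D_n$ had been established, even for Gaussian data.

Sections~\ref{sec:clt}, \ref{sec:shape} and \ref{sec:ks} contain the formal statements.
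Section~\ref{sec:ideas} explains the methods and their origins. The proofs are in the appendices.

\subsection*{Notations}

Boldface letters denote vectors and matrices of growing dimension. We write
$\bg\sim\sN(\bm0,\id_d)$ and $\xx\sim\nu$ for independent vectors. The standard normal distribution
function and density are $\Phi$ and $\phi$, and $\phi_s$ is the density of $\sN(0,s)$. The
orthonormal Hermite polynomials are $\He_p$, and
\[
c_p(t):=\int_{-\infty}^t\He_p(z)\phi(z)\,\de z=-\phi(t)\He_{p-1}(t)/\sqrt p,\qquad p\ge1 .
\]
The bounded Lipschitz distance is $d_{\rm BL}$. A vector in $\R^N$ is identified with a sequence
that vanishes after $N$ terms. Unless stated otherwise, limits are taken under \eqref{eq:regime}.

\section{A central limit theorem for all directions}\label{sec:clt}

\begin{ass}\label{ass:main}
The laws $\nu=\nu_d$ satisfy $\E[\xx\xx^\top]=\id_d$ and
\[
\eta_d:=\sup\Big\{\tfrac1d\,\E\big|\<\xx,\bA\xx\>-\Tr\bA\big|:\ \bA=\bA^\top,\ \|\bA\|_\op\le1\Big\}\to0 .
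\]
\end{ass}
Conditions of this kind are the standard hypothesis for the Marchenko--Pastur law with dependent
coordinates \cite{BZ08}.

\begin{thm}[Structure of all projections]\label{thm:clt}
Under Assumption~\ref{ass:main}, $\Sph$ can be partitioned into $e^{o(d)}$ cells, each with a
center $\ow$ in the unit ball, so that the following holds for every fixed $k$. Uniformly over the
cells and over $\ww_1,\dots,\ww_k$ in a common cell, the vectors $\vv_j=\ww_j-\ow$ satisfy
$\<\vv_j,\ow\>\to0$ and
\[
d_{\rm BL}\Big(\Law\big(\<\ow,\xx\>,(\<\vv_j,\xx\>)_{j\le k}\big),\
\Law\big(\<\ow,\xx\>,(\<\vv_j,\bg\>)_{j\le k}\big)\Big)\to0 .
\]
One cell, denoted by $\cC_0$, has center $\bm0$ and uniform measure $1-o(1)$.
\end{thm}

\begin{rem}
On the Boolean cube, one can think of $\ow$ as the few large coordinates of $\ww$. A general
log-concave law has no distinguished coordinates, yet the theorem provides such a decomposition.
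The number of cells matters: a union bound over $e^{o(d)}$ cells costs nothing at the scale
$\sqrt{d/n}$.
\end{rem}

\section{Limit shape}\label{sec:shape}

Let $\cL$ be the set of continuous, concave, non-increasing functions $\ell:[0,1]\to[0,\infty)$
with $I(\ell):=\int_0^1\de q/\ell(q)<\infty$. Put
\[
a_1(\ell):=\ell(0),\qquad a_p(\ell):=p(p-1)\int_0^1q^{p-2}\ell(q)\,\de q\quad(p\ge2).
\]

\begin{defn}[Limit shape]
Define
\begin{equation}\label{eq:K}
\cK:=\bigcap_{\ell\in\cL}\Big\{u=(u_p)_{p\ge1}:\ \sum_{p\ge1}\frac{u_p^2}{a_p(\ell)}\le I(\ell)\Big\},
\qquad \cU:=\Big\{U_u:=\sum_{p\ge1}u_pc_p(\cdot):\ u\in\cK\Big\}.
\end{equation}
\end{defn}

\begin{lem}\label{lem:compact}
The series $U_u(t)$ converges uniformly over $u\in\cK$ and $t\in\R$. The set $\cU$ is a compact
convex subset of $C_0(\R)$.
\end{lem}

For a sequence $\veps_d\to0$, let $\cS_d:=\{\ww\in\Sph:\|F_{\ww}-\Phi\|_\infty\le\veps_d\}$. We take
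$\veps_d\to0$ slowly enough that $\cC_0\subseteq\cS_d$, which is possible by Theorem~\ref{thm:clt}.
For Gaussian data, $\cS_d$ is the whole sphere.

\begin{thm}[Limit shape]\label{thm:shape}
Under Assumption~\ref{ass:main}, the Hausdorff distance in $\|\cdot\|_\infty$ between
$\{U_{n,\ww}:\ww\in\cS_d\}$ and $\cU$ tends to zero in probability.
\end{thm}

In particular, $\sup_{\ww\in\cS_d}J(U_{n,\ww})\to\max_{\cU}J$ in probability for every functional
$J$ that is continuous in the uniform norm. This gives the first-order significance threshold of
every such projection index, including those of Kuiper and of Cram\'er--von Mises.

\begin{rem}
A sequence $u$ describes the perturbed density $\phi\cdot(1+\sqrt{d/n}\sum_pu_p\He_p)$. Formally,
its squared $W_2$ distance from $\sN(0,1)$ is $(d/n)\sum_pu_p^2/p$ to leading order, and its KL
divergence is $(d/2n)\sum_pu_p^2$. The choices $\ell=1$ and $\ell(q)=1-q+\veps$ give, for $u\in\cK$,
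\begin{equation}\label{eq:two}
\sum_{p\ge1}\frac{u_p^2}p\le1,\qquad\quad
\sum_{p\ge1}\frac{u_p^2}{1+\veps p}\le\log\Big(1+\frac1\veps\Big).
\end{equation}
These are linearized forms of \eqref{eq:MZ} and of the KL--Wasserstein bound of \cite{MZ22}.
Theorem~\ref{thm:shape} says that the other functions $\ell$ supply all the missing constraints.
\end{rem}

In the same linearized sense, the conditions $W_2^2\le d/n$ and ${\rm KL}\le d/n$ are together
sufficient.

\begin{prop}\label{prop:inner}
If $\sum_pu_p^2/p\le1$ and $\sum_pu_p^2\le2$, then $u\in\cK$.
\end{prop}

\section{Kolmogorov--Smirnov radius}\label{sec:ks}

\subsection{The universal constant}

The next theorem concerns all directions, including those with non-Gaussian marginals.

\begin{ass}\label{ass:small}
There is a constant $K\ge1$ such that $\P(|\<\ww,\xx\>-t|\le r)\le Kr^{1/K}$ for all $d$,
$\ww\in\Sph$, $t\in\R$ and $r>0$.
\end{ass}

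\begin{thm}[Kolmogorov--Smirnov radius]\label{thm:ks}
Suppose that $\nu$ satisfies Assumptions~\ref{ass:main} and \ref{ass:small}, or that $\nu$ is
uniform on $\{\pm1\}^d$. Then $\sqrt{n/d}\,D_n\to\kappa_*$ in probability.
\end{thm}

\begin{prop}\label{prop:examples}
Assumptions~\ref{ass:main} and \ref{ass:small} hold in each of the following cases.
\begin{itemize}
\item[(a)] $\nu$ is centered, isotropic and log-concave.
\item[(b)] The coordinates of $\xx$ are independent and centered, with unit variances, uniformly
bounded fourth moments and uniformly bounded densities.
\item[(c)] $\xx$ lists the orthonormal Hermite polynomials of degrees $1,\dots,k$ in
$\zz\sim\sN(\bm0,\id_D)$, with $k$ fixed and $D\to\infty$.
\end{itemize}
\end{prop}

Since $D_n$ is affine invariant, case (a) covers every log-concave density on $\R^d$. Case (c)
gives the discrepancy of a Gaussian sample over the sets $\{Q\le0\}$, where $Q$ ranges over
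polynomials of degree at most $k$ and $d=\binom{D+k}k-1$.

\begin{rem}
Some assumption on $\nu$ is necessary. If $\nu$ is uniform on the $2d$ points $\pm\sqrt d\,\bm e_j$,
bounding $D_n$ by the total variation distance gives $\E D_n\le\sqrt{d/(2n)}$.
\end{rem}

\subsection{A linear-time algorithm}

Let $\XX\in\R^{n\times d}$ have rows $\xx_i^\top$. Fix an integer $L$, a unit vector $\theta\in\R^L$,
and functions $\beta_1,\dots,\beta_L$ on $\R^L$ that are orthonormal under the standard Gaussian
measure, with $\beta_k$ depending only on the first $k-1$ coordinates. For $k=1,\dots,L$:
\begin{enumerate}
\item Apply $\beta_k$ to the rows of $(\bg_1,\dots,\bg_{k-1})$. Orthogonalize the result against
$\bb_1,\dots,\bb_{k-1}$ and normalize it, obtaining $\bb_k\in\R^n$.
\item Orthogonalize $\XX^\top\bb_k$ against $\vv_1,\dots,\vv_{k-1}$ and normalize it, obtaining
$\vv_k\in\R^d$.
\item Set $\bg_k=(\id_n-\bP_k)\XX\vv_k+\bP_k\bm\omega_k$. Here $\bP_k$ projects onto the span of
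$\bb_1,\dots,\bb_k$, and $\bm\omega_k\sim\sN(\bm0,\id_n)$ is drawn afresh.
\end{enumerate}
If a vector to be normalized vanishes, any unit vector orthogonal to its predecessors is used.
The output is $\hat\ww=\sum_k\theta_k\vv_k$. For fixed $L$, the cost is $O(nd)$ arithmetic
operations and $O(n)$ function evaluations.

\begin{thm}[Attaining the radius]\label{thm:alg}
Let $\nu=\sN(\bm0,\id_d)$. For every $\veps>0$ there are explicit $L$, $\theta$ and $(\beta_k)$ such
that, with probability tending to one,
\[
\hat F_{\hat\ww}(0)\le\frac12-(\kappa_*-\veps)\sqrt{\frac dn}.
\]
\end{thm}

\subsection{Applications}

\begin{cor}\label{cor:app}
(a) Under Assumptions~\ref{ass:main} and \ref{ass:small}, let $y_1,\dots,y_n$ be independent uniform
signs, independent of the data. Then
\[
\inf_{\ww\in\Sph}\frac1n\#\{i:y_i\<\ww,\xx_i\>\le0\}=\frac12-(\kappa_*+o_P(1))\sqrt{\frac dn}.
\]
(b) In the Gaussian null model,
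$\displaystyle\lim_{\alpha\to\infty}\sqrt\alpha\sup_{P\in\cuF_{1,\alpha}}d_{\rm KS}(P,\sN(0,1))=\kappa_*$.
\end{cor}

Our results are first-order, and we give no rates of convergence. The limit shape is obtained
only for one-dimensional projections, and the algorithm is analyzed only for Gaussian data.

\section{Proof techniques}\label{sec:ProofIdeas}\label{sec:ideas}

\noindent\textit{Central limit theorem for all directions.} The vector field
$\bS(\bze)=\E[(\xx-\ii\bze)e^{\ii\<\bze,\xx\>}]$ measures the failure of Gaussian integration by
parts. It need not be small, but we show that its image of any fixed ball has Gaussian width
$o(\sqrt d)$. Adding to $\bze$ a Gaussian vector of length about $\sigma$ multiplies both the mean
and the root mean square of $\bS$ by $e^{-\sigma^2/2}$, up to vanishing errors. Meanwhile the entropy
cost of moving $\bze$ drops to $O(d/\sigma^2)$. We then let $\sigma\to\infty$. Bounding a supremum by
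smoothing and a change of measure is the PAC-Bayesian method \cite{Cat07}; related smoothing
arguments for tensor norms appear in \cite{Lat06,AA25}.

\medskip\noindent\textit{Limit shape.} Lindeberg's method, applied to a soft maximum as in
\cite{Cha05}, replaces the empirical process by a Gaussian one as soon as $n/d\to\infty$; see also
\cite{CCK14}. For a fixed test function the Gaussian process is a spherical spin glass, whose
ground state energy is known \cite{CS17,JT17}. This identifies the convex hull. To recover the set
itself, we show that exposed points are dense in $\cK$. The device of reaching interior points by
adding a coordinate is familiar from the law of the iterated logarithm \cite{Fin71}.

\medskip\noindent\textit{The constant.} Halfspaces through the origin give the covariance
$\xi(q)=\arcsin(q)/(2\pi)$. The variational problem has an elementary solution because of a
coincidence: the minimizer $q_0=1/\sqrt2$ of $\xi'(q)/q$ is also the inflection point of
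$\xi''(q)^{-1/2}$. For general $\nu$, the common component of a cell acts as a random threshold.
A nonzero threshold only shrinks the increments of the process, so no cell does better than
$\cC_0$.

\medskip\noindent\textit{The algorithm.} A fixed-point phase is followed by an incremental phase.
This design comes from \cite{Sub21,Mon19,Sel24}, and was used for projection pursuit with
$n/d\to\alpha$ in \cite{MZ24}. Gaussian conditioning \cite{Bol14} shows that our vectors $\bg_k$ are
exactly independent Gaussians, which makes the analysis insensitive to the growth of $n/d$.

\begin{thebibliography}{DGJSV10}\small
\bibitem[AA25]{AA25} I. Aden-Ali. On the injective norm of sums of random tensors and the moments of Gaussian chaoses. Preprint, 2025.
\bibitem[BKN18]{BKN18} P. Bickel, G. Kur and B. Nadler. Projection pursuit in high dimensions. \emph{Proc. Natl. Acad. Sci.} 115, 2018.
\bibitem[Bol14]{Bol14} E. Bolthausen. An iterative construction of solutions of the TAP equations for the Sherrington--Kirkpatrick model. \emph{Comm. Math. Phys.} 325, 2014.
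\bibitem[BZ08]{BZ08} Z. Bai and W. Zhou. Large sample covariance matrices without independence structures in columns. \emph{Statist. Sinica} 18, 2008.
\bibitem[Cat07]{Cat07} O. Catoni. \emph{PAC-Bayesian Supervised Classification}. IMS, 2007.
\bibitem[CCK14]{CCK14} V. Chernozhukov, D. Chetverikov and K. Kato. Gaussian approximation of suprema of empirical processes. \emph{Ann. Statist.} 42, 2014.
\bibitem[Cha05]{Cha05} S. Chatterjee. A simple invariance theorem. Preprint, 2005.
\bibitem[CS17]{CS17} W.-K. Chen and A. Sen. Parisi formula, disorder chaos and fluctuation for the ground state energy in the spherical mixed $p$-spin models. \emph{Comm. Math. Phys.} 350, 2017.
\bibitem[CW01]{CW01} A. Carbery and J. Wright. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\R^n$. \emph{Math. Res. Lett.} 8, 2001.
\bibitem[DF84]{DF84} P. Diaconis and D. Freedman. Asymptotics of graphical projection pursuit. \emph{Ann. Statist.} 12, 1984.
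\bibitem[DGJSV10]{DG10} I. Diakonikolas, P. Gopalan, R. Jaiswal, R. Servedio and E. Viola. Bounded independence fools halfspaces. \emph{SIAM J. Comput.} 39, 2010.
\bibitem[DMS17]{DMS17} A. Dembo, A. Montanari and S. Sen. Extremal cuts of sparse random graphs. \emph{Ann. Probab.} 45, 2017.
\bibitem[Fin71]{Fin71} H. Finkelstein. The law of the iterated logarithm for empirical distributions. \emph{Ann. Math. Statist.} 42, 1971.
\bibitem[FT74]{FT74} J. Friedman and J. Tukey. A projection pursuit algorithm for exploratory data analysis. \emph{IEEE Trans. Comput.} C-23, 1974.
\bibitem[GD88]{GD88} E. Gardner and B. Derrida. Optimal storage properties of neural network models. \emph{J. Phys. A} 21, 1988.
\bibitem[GR00]{GR00} G. Gy\"orgyi and P. Reimann. Beyond storage capacity in a single model neuron: Continuous replica symmetry breaking. \emph{J. Stat. Phys.} 101, 2000.
\bibitem[HSS26]{HSS26} B. Huang, M. Sellke and N. Sun. Algorithmic threshold for high-dimensional projection pursuit I: general theory. arXiv:2608.29416, 2026.
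\bibitem[Hub85]{Hub85} P. Huber. Projection pursuit. \emph{Ann. Statist.} 13, 1985.
\bibitem[JT17]{JT17} A. Jagannath and I. Tobasco. Low temperature asymptotics of spherical mean field spin glasses. \emph{Comm. Math. Phys.} 352, 2017.
\bibitem[Kla07]{Kla07} B. Klartag. A central limit theorem for convex sets. \emph{Invent. Math.} 168, 2007.
\bibitem[Kla23]{Kla23} B. Klartag. Logarithmic bounds for isoperimetry and slices of convex sets. \emph{Ars Inven. Anal.}, 2023.
\bibitem[Lat06]{Lat06} R. Lata{\l}a. Estimates of moments and tails of Gaussian chaoses. \emph{Ann. Probab.} 34, 2006.
\bibitem[LT91]{LT91} M. Ledoux and M. Talagrand. \emph{Probability in Banach Spaces}. Springer, 1991.
\bibitem[LV07]{LV07} L. Lov\'asz and S. Vempala. The geometry of logconcave functions and sampling algorithms. \emph{Random Structures Algorithms} 30, 2007.
\bibitem[Mon19]{Mon19} A. Montanari. Optimization of the Sherrington--Kirkpatrick Hamiltonian. \emph{FOCS}, 2019.
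\bibitem[MS22]{MS22} A. Montanari and B. Saeed. Universality of empirical risk minimization. \emph{COLT}, 2022.
\bibitem[MZ22]{MZ22} A. Montanari and K. Zhou. Overparametrized linear dimensionality reductions: From projection pursuit to two-layer neural networks. arXiv:2206.06526, 2022.
\bibitem[MZ24]{MZ24} A. Montanari and K. Zhou. Which exceptional low-dimensional projections of a Gaussian point cloud can be found in polynomial time? arXiv:2406.02970, 2024.
\bibitem[Pla54]{Pla54} R. Plackett. A reduction formula for normal multivariate integrals. \emph{Biometrika} 41, 1954.
\bibitem[RV15]{RV15} M. Rudelson and R. Vershynin. Small ball probabilities for linear images of high-dimensional distributions. \emph{Int. Math. Res. Not.}, 2015.
\bibitem[Sel24]{Sel24} M. Sellke. Optimizing mean field spin glasses with external field. \emph{Electron. J. Probab.} 29, 2024.
\bibitem[Ser07]{Ser07} R. Servedio. Every linear threshold function has a low-weight approximator. \emph{Comput. Complexity} 16, 2007.
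\bibitem[Sub21]{Sub21} E. Subag. Following the ground states of full-RSB spherical spin glasses. \emph{Comm. Pure Appl. Math.} 74, 2021.
\bibitem[Sud78]{Sud78} V. Sudakov. Typical distributions of linear functionals in finite-dimensional spaces of high dimension. \emph{Dokl. Akad. Nauk SSSR} 243, 1978.
\bibitem[Sun91]{Sun91} J. Sun. Significance levels in exploratory projection pursuit. \emph{Biometrika} 78, 1991.
\bibitem[VW96]{VW96} A. van der Vaart and J. Wellner. \emph{Weak Convergence and Empirical Processes}. Springer, 1996.
\end{thebibliography}

\appendix

\section{Notations and cited results}

Constants $C$ do not depend on $n$, $d$ or the radius $r$, and may change between occurrences. Put
$\GG_n(f)=n^{-1/2}\sum_i(f(\xx_i)-\E f(\xx))$. Let $\GG$ be the centered Gaussian process with the
same covariance, taken in a separable version. Let $\cH$ be the class of indicators of open or
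closed halfspaces, and $f_{\ww,t}=\one\{\<\ww,\cdot\>\le t\}$. Call a class $\cF$ \emph{admissible}
if it is contained in $\{\sum_{j\le k}\lambda_jf_j:f_j\in\cH\}$ for some fixed $k$ and
$\lambda\in\R^k$. We use the following known facts.

\paragraph{Entropy and continuity.} For $r\le1/2$ and every probability measure $Q$, an admissible
class has an $r$-net in $L^2(Q)$ with at most $r^{-Cd}$ elements \cite[Section 2.6]{VW96}. Hence, by
\cite[Corollary 5.1]{CCK14},
\begin{equation}\label{eq:modulus}
\E\sup_{f,f'\in\cF:\ \|f-f'\|_{L^2(\nu)}\le r}|\GG_n(f)-\GG_n(f')|
\le Cr\sqrt{d\log(1/r)}+\frac{Cd\log(1/r)}{\sqrt n}.
\end{equation}
By Dudley's entropy bound, the same holds for $\GG$ without the last term.

\paragraph{Gaussian processes \cite{LT91}.} The maximum of a centered Gaussian vector is
sub-Gaussian about its mean, with variance proxy at most the largest coordinate variance. If
$X,Y\in\R^N$ are centered Gaussian and $\E(X_i-X_j)^2\le\E(Y_i-Y_j)^2+\delta$ for all $i,j$, then
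\begin{equation}\label{eq:SF}
\E\max_iX_i\le\E\max_iY_i+\sqrt{\delta\log N}.
\end{equation}
(Add independent $\sN(0,\delta/2)$ variables to the $Y_i$ and apply the Sudakov--Fernique
inequality.) The dual Sudakov inequality states that, for any seminorm $\|\cdot\|$, the Euclidean
unit ball is covered by $\exp(C(\E\|\bg\|)^2/\delta^2)$ seminorm balls of radius $\delta$.

\paragraph{Correlated thresholds \cite{Pla54}.} If $G,G'$ are standard Gaussians with correlation
$q$, then
\begin{equation}\label{eq:plackett}
\P(\one_{G\le t}\ne\one_{G'\le t})=2\sum_{p\ge1}c_p(t)^2(1-q^p)
=\frac1\pi\int_q^1\frac{e^{-t^2/(1+s)}}{\sqrt{1-s^2}}\,\de s\le\frac{\arccos q}\pi ,
\end{equation}
with equality at $t=0$.

\paragraph{Spherical ground states \cite{CS17,JT17}.} For a square-summable sequence $c$, let $H_c$
be the centered Gaussian process on $\Sph$ with covariance $\sum_pc_p^2\<\ww,\ww'\>^p$. If
$c\in\R^N$, then
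\begin{equation}\label{eq:GS}
\lim_{d\to\infty}\frac{\E\sup H_c}{\sqrt d}=\sE(c):=
\frac12\inf_{\ell\in\cL}\Big\{\sum_pa_p(\ell)c_p^2+I(\ell)\Big\}.
\end{equation}
The references have a deterministic external field in place of the term $p=1$. The two forms are
equivalent, by rotation invariance and $\|\bg\|_2/\sqrt d\to1$.

\paragraph{Halfspaces on the cube \cite{Ser07,DG10}.} For every $\veps>0$ there is $L_\veps$ such
that every halfspace indicator on $\{\pm1\}^d$ is of one of two types. Either it differs on at most
an $\veps$ fraction of the cube from an indicator that depends on at most $L_\veps$ coordinates. Or it
equals $\one\{\<\vv,\xx\>\le\tau(\xx_J)\}$, where $|J|\le L_\veps$, $\tau$ is affine, and $\vv$ is a
unit vector supported off $J$ with $\|\vv\|_\infty\le\veps$.

\section{Proofs for Section~\ref{sec:clt}: All directions}

Define $\bS(\bze)=\E[(\xx-\ii\bze)e^{\ii\<\bze,\xx\>}]\in\mathbb C^d$ and the seminorm
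$\|\vv\|_{(R)}=\sup_{\|\bze\|_2\le R}|\vv^\top\bS(\bze)|$.

\begin{lem}\label{lem:width}
Under Assumption~\ref{ass:main}, $\E\|\bg\|_{(R)}=o(\sqrt d)$ for every fixed $R$.
\end{lem}

\begin{proof}
The coordinates of $\xx$ are orthonormal in $L^2(\nu)$, so Bessel's inequality gives
\begin{equation}\label{eq:bessel}
\|\E[\xx f(\xx)]\|_2\le\|f\|_{L^2(\nu)}
\end{equation}
for complex $f$. In particular $\|\bS(\bze)\|_2\le1+\|\bze\|_2$. Fix $\sigma>0$, let
$\zz\sim\sN(\bm0,\sigma^2\id_d/d)$, and set $\overline\bS(\bze)=\E_{\zz}\bS(\bze+\zz)$. Error terms
below are uniform over $\|\bze\|_2\le R$, for fixed $\sigma$.

\smallskip\noindent\textbf{The mean.} Integrating over $\zz$,
\[
\overline\bS(\bze)=\E\Big[\big((1+\sigma^2/d)\xx-\ii\bze\big)e^{\ii\<\bze,\xx\>}
e^{-\sigma^2\|\xx\|_2^2/(2d)}\Big].
\]
Assumption~\ref{ass:main} with $\bA=\id_d$ shows that the last factor tends to $e^{-\sigma^2/2}$ in
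$L^2(\nu)$. By \eqref{eq:bessel},
\begin{equation}\label{eq:mean}
\|\overline\bS(\bze)-e^{-\sigma^2/2}\bS(\bze)\|_2\to0 .
\end{equation}

\noindent\textbf{The variance.} At any point $\bze\in\R^d$, the Jacobian of $\bS$ is
\[
\nabla\bS(\bze)=\ii\,\E[(\xx\xx^\top-\id_d)e^{\ii\<\bze,\xx\>}]+\bze\,\E[\xx^\top e^{\ii\<\bze,\xx\>}].
\]
For real $f$ with $|f|\le1$, the matrix $\bM=\E[(\xx\xx^\top-\id_d)f(\xx)]$ has $\|\bM\|_\op\le2$.
Therefore
\[
\|\bM\|_F^2=\E[(\<\xx,\bM\xx\>-\Tr\bM)f(\xx)]\le2\eta_dd .
\]
Applying this to the cosine and the sine gives $\|\nabla\bS(\bze)\|_F^2\le8\eta_dd+2\|\bze\|_2^2$.
By the Gaussian Poincar\'e inequality,
\[
\E_{\zz}\|\bS(\bze+\zz)-\overline\bS(\bze)\|_2^2\le\sigma^2\big(8\eta_d+2(R^2+\sigma^2)/d\big)\to0 .
\]
Together with \eqref{eq:mean}, this yields
\begin{equation}\label{eq:second}
s_d^2:=\sup_{\|\bze\|_2\le R}\E_{\zz}\|\bS(\bze+\zz)\|_2^2\le e^{-\sigma^2}(1+R)^2+o(1).
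\end{equation}

\noindent\textbf{Change of measure.} Let $\bV$ be one of the four real fields
$\pm{\rm Re}\,\bS$, $\pm{\rm Im}\,\bS$. For $\lambda>0$ put
\[
Z_{\bV}(\bg)=\E_{\zz}\exp\big(\lambda\<\bg,\bV(\zz)\>-\lambda^2\|\bV(\zz)\|_2^2/2\big),
\qquad\text{so that }\E Z_{\bV}(\bg)=1 .
\]
The KL divergence of $\Law(\bze+\zz)$ from $\Law(\zz)$ is $d\|\bze\|_2^2/(2\sigma^2)$. By the
Donsker--Varadhan inequality, simultaneously for all $\|\bze\|_2\le R$ and all four fields,
\[
\lambda\<\bg,\E_{\zz}\bV(\bze+\zz)\>\le\frac{\lambda^2s_d^2}2+\frac{dR^2}{2\sigma^2}
+\log\sum_{\bV'}Z_{\bV'}(\bg).
\]
The last term has expectation at most $\log4$. Take the supremum, then the expectation, and
optimize over $\lambda$:
\[
\E\sup_{\|\bze\|_2\le R}|\bg^\top\overline\bS(\bze)|\le\sqrt2\,s_d\sqrt{dR^2/\sigma^2+2\log4}.
\]
By \eqref{eq:mean} and \eqref{eq:second},
$\limsup_d\E\|\bg\|_{(R)}/\sqrt d\le\sqrt2R(1+R)/\sigma$. Now let $\sigma\to\infty$.
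\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:clt}]
By Lemma~\ref{lem:width}, there are $R_d\to\infty$ with
$\gamma_d:=\E\|\bg\|_{(R_d)}/\sqrt d\to0$. Write $\|\cdot\|=\|\cdot\|_{(R_d)}$ and
$\delta=\max(\sqrt{\gamma_d},1/d)$. Let $\cC_0=\{\ww\in\Sph:\|\ww\|\le\delta\}$, with center $\bm0$.
By Markov's inequality its measure is at least $1-C\gamma_d/\delta\to1$. By the dual Sudakov
inequality, the rest of the sphere splits into at most $e^{C\gamma_dd}$ sets of
$\|\cdot\|$-diameter at most $2\delta$.

Take one such set $\mathcal D$, and let $\ow$ be the point of least Euclidean norm in its closed
convex hull. Every $\ww\in\mathcal D$ satisfies $\|\ww-\ow\|\le2\delta$ and $\<\ww-\ow,\ow\>\ge0$.
Declare $\{\ww\in\mathcal D:\<\ww-\ow,\ow\>\le\delta\}$ a cell with center $\ow$, and repeat with
the remainder of $\mathcal D$. The next center $\ow'$ satisfies $\<\ow'-\ow,\ow\>\ge\delta$, hence
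$\|\ow'\|_2^2\ge\|\ow\|_2^2+2\delta$. The procedure thus ends within $1+d/2$ rounds. We obtain
$e^{o(d)}$ cells, and in each of them
\begin{equation}\label{eq:cell}
\|\ww-\ow\|\le2\delta,\qquad0\le\<\ww-\ow,\ow\>\le\delta .
\end{equation}

The function $\psi(\bze)=e^{\|\bze\|_2^2/2}\,\E e^{\ii\<\bze,\xx\>}$ has gradient
$\ii e^{\|\bze\|_2^2/2}\bS(\bze)$. Fix $s_0,\dots,s_k\in\R$ and put $\vv=\sum_{j\ge1}s_j\vv_j$. The
segment from $s_0\ow$ to $s_0\ow+\vv$ lies in a ball of fixed radius, and $\|\vv\|=O(\delta)$. So
$\psi(s_0\ow+\vv)-\psi(s_0\ow)=O(\delta)$. Using \eqref{eq:cell} once more,
\[
\E e^{\ii\<s_0\ow+\vv,\xx\>}=e^{-\|\vv\|_2^2/2}\,\E e^{\ii s_0\<\ow,\xx\>}+O(\delta).
\]
Hence, along any sequence of choices of the cell and of the $\ww_j$, the characteristic functions
of the two laws in the theorem differ by $o(1)$ at each point. Both sequences of laws are tight,
since their second moments are bounded. L\'evy's continuity theorem, applied along subsequences,
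completes the proof.
\end{proof}

We will use the theorem in the following form. Any sequence of pairs $\ww,\ww'$ in a common cell has
a subsequence along which $\|\ow\|_2^2\to1-s^2$ for some $s\in[0,1]$, and
\begin{equation}\label{eq:pair}
(\<\ww,\xx\>,\<\ww',\xx\>)\Rightarrow(Y+sG,\,Y+sG'),\qquad\<\ww,\ww'\>\to1-s^2+s^2q .
\end{equation}
Here $G,G'$ are standard Gaussians with correlation $q$, independent of $Y$. Both
$\|\ww-\ow\|_2$ and $\|\ww'-\ow\|_2$ tend to $s$. If $s>0$, then $q$ is the limiting cosine of the
angle between $\ww-\ow$ and $\ww'-\ow$.

\section{Proofs for Section~\ref{sec:shape}: Limit shape}

Every $\ell\in\cL$ satisfies $(1-q)\ell(0)\le\ell(q)\le\ell(0)$. Consequently
\begin{equation}\label{eq:ap}
a_1(\ell)\le a_p(\ell)\le p\,a_1(\ell).
\end{equation}

\subsection{Proofs of Lemma~\ref{lem:compact} and Proposition~\ref{prop:inner}}

\begin{proof}[\bf Proof of Lemma~\ref{lem:compact}]
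Taking $q=1-1/N$ in \eqref{eq:plackett} gives $\sum_{p>N}c_p(t)^2\le CN^{-1/2}$. Taking $\veps=1/N$
in \eqref{eq:two} gives $\sum_{p\le2N}u_p^2\le3\log(1+N)$. By Cauchy--Schwarz on dyadic blocks,
\begin{equation}\label{eq:tail}
\sup_{u\in\cK}\sup_t\sum_{p>N}|u_pc_p(t)|\le CN^{-1/4}\sqrt{\log(1+N)}.
\end{equation}
The set $\cK$ is convex. It is compact for coordinatewise convergence, by \eqref{eq:two} and Fatou's
lemma. By \eqref{eq:tail}, the linear map $u\mapsto U_u$ is continuous from $\cK$ to $C_0(\R)$.
\end{proof}

\begin{proof}[\bf Proof of Proposition~\ref{prop:inner}]
Fix $\ell$, and write $I=I(\ell)$, $a_p=a_p(\ell)$ and $b=1/\ell(0)\le I$. If $I\ge2b$, then
\eqref{eq:ap} gives $\sum_pu_p^2/a_p\le2b\le I$. Suppose $I<2b$. For $p\ge2$, Jensen's inequality
gives
\[
\frac p{a_p}\le\int_0^1\frac{(p-1)q^{p-2}}{\ell(q)}\,\de q\le b+(p-1)(I-b).
\]
Thus $1/a_p\le(2b-I)/p+(I-b)$, which also holds for $p=1$. Summing,
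$\sum_pu_p^2/a_p\le(2b-I)+2(I-b)=I$.
\end{proof}

\subsection{The support function}

\begin{lem}\label{lem:dual}
For $c\in\R^N$, we have $\sE(c)=\max_{u\in\cK}\<c,u\>$. If $c\ne0$, the maximizer is unique.
\end{lem}

\begin{proof}
Realize $H_c(\ww)=\sum_pc_p\<\bm G_p,\ww^{\otimes p}\>$ with independent standard Gaussian tensors
$\bm G_p$. This is linear in $c$, so \eqref{eq:GS} shows that $\sE$ is sublinear on $\R^N$. It is
therefore the support function of $\{u\in\R^N:\<c,u\>\le\sE(c)\text{ for all }c\in\R^N\}$. Since
\[
\sup_c\Big\{2\<c,u\>-\sum_pa_p(\ell)c_p^2\Big\}=\sum_pu_p^2/a_p(\ell),
\]
this set is $\cK\cap\R^N$. Truncating a sequence preserves membership in $\cK$, and the first claim
follows.

Let $c\neq0$ and $\veps\in(0,1)$. Choose $\ell$ with $\sum_pa_pc_p^2+I(\ell)\le2\sE(c)+\veps$. Every
maximizer $u\in\cK$ satisfies
\[
\sum_{p\ge1}\frac{(u_p-a_pc_p)^2}{a_p}\le I(\ell)-2\sE(c)+\sum_pa_pc_p^2\le\veps .
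\]
Two maximizers thus differ by at most $2\sqrt{\veps a_p}$ in coordinate $p$. By \eqref{eq:ap},
$a_p\le p(2\sE(c)+1)/\|c\|_2^2$. Let $\veps\to0$.
\end{proof}

\begin{prop}\label{prop:support}
Fix $\lambda,t\in\R^k$. Set $\Lambda(U)=\sum_j\lambda_jU(t_j)$ and $c_p=\sum_j\lambda_jc_p(t_j)$. Then
\begin{equation}\label{eq:support}
\lim_{d\to\infty}\frac{\E\sup H_c}{\sqrt d}=\lim_{N\to\infty}\sE(c_1,\dots,c_N)=\max_{\cU}\Lambda .
\end{equation}
Under Assumption~\ref{ass:main}, $\sup_{\ww\in\cS_d}\Lambda(U_{n,\ww})$ converges in probability to
the same value.
\end{prop}

\begin{proof}
Let $h_{\ww}=\sum_j\lambda_jf_{\ww,t_j}$. These functions form an admissible class, and
$\Lambda(U_{n,\ww})=\GG_n(h_{\ww})/\sqrt d$. When $\nu$ is Gaussian, $\GG(h_{\ww})$ has the covariance of
$H_c$.

Write $H_c$ as the sum of two independent processes, containing the terms $p\le N$ and $p>N$. The
canonical distance of the second is at most that of $H_c$, and at most
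$r_N=2(\sum_{p>N}c_p^2)^{1/2}$. For large $N$, Dudley's bound shows that its expected supremum is at
most $C\sqrt d\int_0^{r_N}\sqrt{\log(1/r)}\,\de r$. With \eqref{eq:GS}, this proves the first equality
in \eqref{eq:support}. The second follows from Lemma~\ref{lem:dual} and \eqref{eq:tail}.

By Lemma~\ref{lem:gauss}, it remains to prove that
$\E\sup_{\cS_d}\GG(h_{\ww})=\E\sup H_c+o(\sqrt d)$. Let $\ww,\ww'\in\cS_d$ lie in a common cell. In
\eqref{eq:pair} we then have $Y+sG\sim\sN(0,1)$. Dividing characteristic functions gives
$Y\sim\sN(0,1-s^2)$. So the limit in \eqref{eq:pair} is a standard Gaussian pair with correlation
$\lim\<\ww,\ww'\>$. It follows that, uniformly over such pairs,
\begin{equation}\label{eq:match}
\Var_\nu(h_{\ww}-h_{\ww'})=\E(H_c(\ww)-H_c(\ww'))^2+o(1).
\end{equation}
Lemma~\ref{lem:compare} now gives the upper bound.

For the lower bound, fix $r$. Choose $\cN\subset\Sph$ with $|\cN|\le r^{-Cd}$ and
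$\E\max_{\cN}H_c\ge\E\sup H_c-Cr\sqrt{d\log(1/r)}$. Let $\ww_*$ maximize $H_c$ on $\cN$. For an
independent Haar rotation $\bO$, the vector $\bO\ww_*$ is uniform on the sphere. Hence, for large
$d$, some deterministic $\bO$ has $\P(\bO\ww_*\in\cC_0)\ge1/2$. Put
$\cN'=\{\ww\in\cN:\bO\ww\in\cC_0\}$. The maxima of $H_c$ over $\cN$ and over $\cN'$ have bounded
variances and agree with probability at least $1/2$. Their expectations therefore differ by $O(1)$.
Finally, \eqref{eq:match}, rotation invariance and \eqref{eq:SF} give
\[
\E\max_{\ww\in\cN'}\GG(h_{\bO\ww})\ge\E\max_{\cN'}H_c-o(\sqrt d).
\]
Since $\cC_0\subseteq\cS_d$, letting $r\to0$ completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:shape}}

\noindent\textbf{Outer bound.} Fix $r\le1/2$. By Lemma~\ref{lem:compact}, we can choose
$t_1,\dots,t_k$ so that every $t$ has a grid point $t_j$ with $|\Phi(t)-\Phi(t_j)|\le r^2/2$ and
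$\sup_{U\in\cU}|U(t)-U(t_j)|\le r$. For large $d$ and all $\ww\in\cS_d$, we then have
$\|f_{\ww,t}-f_{\ww,t_j}\|_{L^2(\nu)}\le r$. Let $\Delta_n$ be the supremum of
$|U_{n,\ww}(t)-U_{n,\ww}(t_j)|$ over these $\ww$ and $t$. By \eqref{eq:modulus},
$\limsup\E\Delta_n\le Cr\sqrt{\log(1/r)}$.

The image of $\cU$ under evaluation on the grid is a compact convex subset of $\R^k$. There are
finitely many open halfspaces that contain it and whose intersection lies within distance $r$ of
it. Apply Proposition~\ref{prop:support} to each of them. With probability tending to one, every
$U_{n,\ww}$ with $\ww\in\cS_d$ is then within $r$ of an element of $\cU$ on the grid, hence within
$2r+\Delta_n$ of it everywhere. As $r$ is arbitrary,
\begin{equation}\label{eq:outer}
\sup_{\ww\in\cS_d}\ \min_{U\in\cU}\|U_{n,\ww}-U\|_\infty\to0\quad\text{in probability}.
\end{equation}

\noindent\textbf{Exposed points are attained.} Let $c\in\R^N\setminus\{0\}$, let $u^*$ be the
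maximizer in Lemma~\ref{lem:dual}, and fix $\veps>0$. By compactness and uniqueness, there is
$\delta>0$ such that
\begin{equation}\label{eq:stable}
u\in\cK,\quad\<c,u\>\ge\sE(c)-3\delta\quad\Longrightarrow\quad\|U_u-U_{u^*}\|_\infty\le\veps .
\end{equation}
For $u\in\cK$, orthonormality gives $u_p=-\sqrt p\int\He_{p-1}U_u\,\de t$ and
$\int U_u^2/\phi\,\de t=\sum_pu_p^2/p\le1$. By Cauchy--Schwarz, the first integral can be restricted
to a bounded interval with an error that is uniformly small on $\cK$. By equicontinuity of $\cU$,
it can then be replaced by a Riemann sum. So there is a functional $\Lambda$ as in
Proposition~\ref{prop:support} with $|\Lambda(U_u)-\<c,u\>|\le\delta$ on $\cK$.

By that proposition, some $\ww\in\cS_d$ has $\Lambda(U_{n,\ww})\ge\sE(c)-\delta-o_P(1)$. By
\eqref{eq:outer}, $\|U_{n,\ww}-U_u\|_\infty=o_P(1)$ for a random $u\in\cK$. This $u$ satisfies
$\<c,u\>\ge\sE(c)-2\delta-o_P(1)$. By \eqref{eq:stable},
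$\|U_{n,\ww}-U_{u^*}\|_\infty\le2\veps$ with probability tending to one.

\medskip\noindent\textbf{Exposed points are dense.} Given $u\in\cK$ and $N$, let $s\ge0$ be the
largest number for which $u^*=(u_1,\dots,u_N,s)$ belongs to $\cK$. This is a boundary point of the
convex set $\cK\cap\R^{N+1}$. It therefore maximizes $\<c,\cdot\>$ for some nonzero $c\in\R^{N+1}$. By
\eqref{eq:tail}, $\|U_u-U_{u^*}\|_\infty\to0$ as $N\to\infty$. The compact set $\cU$ thus has a finite
$\veps$-net of points covered by the previous step. Together with \eqref{eq:outer}, this proves the
theorem.\qed

\section{Proofs for Section~\ref{sec:ks}: Kolmogorov--Smirnov radius}

\subsection{Evaluation of the constant}

Let $\xi(q)=\sum_pc_p(0)^2q^p=\arcsin(q)/(2\pi)$, and let $H_*$ be the process with covariance
$\xi(\<\ww,\ww'\>)$. Set $q_0=1/\sqrt2$. For $q\in[0,1)$,
\begin{equation}\label{eq:xi}
\xi'(q)=\frac1{2\pi\sqrt{1-q^2}}\ge\frac q\pi,\qquad\xi''(q)=\frac q{2\pi(1-q^2)^{3/2}} .
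\end{equation}
The inequality is an equality only at $q_0$, where $\xi''(q_0)=1/\pi$. The substitution
$q=(1+s^4)^{-1/2}$ gives
\begin{equation}\label{eq:integral}
\frac{q_0}{\sqrt\pi}+\int_{q_0}^1\sqrt{\xi''(q)}\,\de q
=\frac1{\sqrt{2\pi}}\Big(1+2\int_0^1\frac{\de s}{1+s^4}\Big)=\kappa_* .
\end{equation}

\begin{lem}\label{lem:kappa}
$\E\sup H_*/\sqrt d\to\kappa_*$.
\end{lem}

\begin{proof}
Let $\xi_N$ be the Taylor polynomial of $\xi$ of degree $N$. By \eqref{eq:support}, the limit equals
$\lim_NE_N$, where
\[
E_N=\frac12\inf_{\ell\in\cL}\Big\{\xi_N'(0)\ell(0)+\int_0^1\Big(\xi_N''\ell+\frac1\ell\Big)\de q\Big\}.
\]
For the upper bound take $\ell_*(q)=\xi''(\max(q,q_0))^{-1/2}$, with $\ell_*(1)=0$. It is constant on
$[0,q_0]$ and decreasing afterwards. It is concave, because
\[
\frac{\de^2}{\de q^2}\Big[q^{-1/2}(1-q^2)^{3/4}\Big]=\frac34(1-2q^2)\,q^{-5/2}(1-q^2)^{-5/4}\le0
\qquad\text{on }[q_0,1).
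\]
Replacing $\xi_N$ by $\xi$ only increases the functional. Using $\xi'(q_0)=q_0/\pi$, its value at
$\ell_*$ then becomes \eqref{eq:integral}. Hence $E_N\le\kappa_*$.

For the lower bound, fix $\veps\in(0,1)$. For large $N$, \eqref{eq:xi} gives
$\xi_N'(s)\ge(1-\veps)s/\pi$ on $[0,q_0]$. On this interval every $\ell\in\cL$ is a positive mixture
of the indicators $\one_{[0,s]}$, $s\le q_0$. Therefore
\[
\xi_N'(0)\ell(0)+\int_0^{q_0}\xi_N''\ell\,\de q\ge\frac{1-\veps}\pi\int_0^{q_0}\ell\,\de q .
\]
The inequality $a\ell+1/\ell\ge2\sqrt a$ now yields
$E_N\ge q_0\sqrt{(1-\veps)/\pi}+\int_{q_0}^1\sqrt{\xi_N''}\,\de q$. Let $N\to\infty$, using monotone
convergence, and then let $\veps\to0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:ks}}

The cube satisfies Assumption~\ref{ass:main}, since there $\Var\<\xx,\bA\xx\>\le2\|\bA\|_F^2$. In both
cases of the theorem, Proposition~\ref{prop:support} and Lemma~\ref{lem:kappa} therefore give
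\begin{equation}\label{eq:lower}
\inf_{\ww\in\cS_d}U_{n,\ww}(0)\to-\kappa_*\quad\text{in probability}.
\end{equation}
This proves the lower bound.

The class $\cH$ is closed under complements, so $\sqrt nD_n=\sup_{\cH}\GG_n$. By
Lemmas~\ref{lem:kappa}, \ref{lem:gauss} and \ref{lem:compare}, it suffices to split $\cH$ into $e^{o(d)}$
groups and to assign unit vectors $\vv(f)$ so that, uniformly within groups,
\begin{equation}\label{eq:dominate}
\nu(f\ne f')\le\frac1\pi\arccos\<\vv(f),\vv(f')\>+o(1).
\end{equation}
Indeed, the first term on the right is $\E(H_*(\vv(f))-H_*(\vv(f')))^2$.

\medskip\noindent\textbf{Case $(i)$: Assumption~\ref{ass:small} holds.} Hyperplanes are $\nu$-null, so
we may take $f=f_{\ww,t}$. Split $\R$ into two rays outside $[-d,d]$ and intervals of length $1/d$.
Group the functions according to the cell containing $\ww$ and the piece containing $t$. Let $\vv(f)$
be the direction of $\ww-\ow$, chosen arbitrarily if $\ww=\ow$.

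Moving $t$ within its piece changes $f$ on a set of measure $o(1)$, by Assumption~\ref{ass:small} and
Chebyshev's inequality. So it is enough to check \eqref{eq:dominate} for a sequence of pairs
$f_{\ww,t},f_{\ww',t}$. Pass to a subsequence along which \eqref{eq:pair} holds and $t$ converges in
$[-\infty,\infty]$. If $|t|\to\infty$, the left-hand side tends to zero. For every $r>0$ it is at most
$Kr^{1/K}+\|\ww-\ww'\|_2^2/r^2$, so it also tends to zero if $s=0$. In the remaining case, the limit
in \eqref{eq:pair} has continuous marginals, and
\[
\nu(f\ne f')\to\P(\one_{G\le\tau}\ne\one_{G'\le\tau}),\qquad\tau=(\lim t-Y)/s .
\]
Conditioning on $Y$ and applying \eqref{eq:plackett}, this is at most $\arccos(q)/\pi$, where
$q=\lim\<\vv(f),\vv(f')\>$.

\medskip\noindent\textbf{Case $(ii)$: the cube.} Fix $\veps$ and use the two types described in
Appendix A. Group halfspaces of the first type by their approximating indicator, and choose $\vv(f)$
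arbitrarily. Then $\nu(f\ne f')\le2\veps$ within a group. Group those of the second type by $J$ and by
the function $\lfloor\Phi(\tau(\cdot))/\veps\rfloor$ on $\{\pm1\}^J$, and set $\vv(f)=\vv$. There are
at most $C_\veps d^{L_\veps}$ groups in total.

For two halfspaces in a group of the second type, condition on $\xx_J$. The two-dimensional Lindeberg
central limit theorem and \eqref{eq:plackett} give \eqref{eq:dominate}, with an error that vanishes
as $\veps\to0$, uniformly in $d$ and in the pair. It remains to let $\veps\to0$ slowly enough with
$d$.\qed

\subsection{Proof of Proposition~\ref{prop:examples}}

In each case $\E[\xx\xx^\top]=\id_d$. For Assumption~\ref{ass:main} it suffices to show that
$\Var\<\xx,\bA\xx\>=o(d^2)$, uniformly over $\|\bA\|_\op\le1$.

(a) The Poincar\'e constant of $\nu$ is at most $C\log d$ \cite{Kla23}, so the variance is at most
$Cd\log d$. One-dimensional marginals are isotropic and log-concave, so their densities are bounded
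by one \cite{LV07}.

(b) Expanding the square bounds the variance by $C\|\bA\|_F^2\le Cd$. If the coordinate densities are
bounded by $K$, the density of $\<\ww,\xx\>$ is bounded by $\sqrt2K$ \cite{RV15}.

(c) For multi-indices $\mu$, let $R(\zz)=\sum_{|\mu|<k}\He_\mu(\zz)^2$. The identity
$\partial_1\He_\mu=\sqrt{\mu_1}\,\He_{\mu-e_1}$ gives $\|\partial_1\xx\|_2^2\le kR(\zz)$. Rotations of
$\zz$ act orthogonally on the Hermite polynomials of each degree, so the same bound holds in every
direction. Since $\E\He_\mu^4\le C_k$, the Gaussian Poincar\'e inequality gives
\[
\Var\<\xx,\bA\xx\>\le4k\,\E[R(\zz)\|\xx\|_2^2]\le C_kD^{k-1}d=o(d^2).
\]
Finally, $Q=\<\ww,\xx\>-t$ is a polynomial of degree at most $k$ in $\zz$, with $\E Q^2\ge1$. Hence
$\P(|Q|\le r)\le Ckr^{1/k}$ by \cite{CW01}.\qed

\subsection{Proof of Theorem~\ref{thm:alg}}

Let $z_1,\dots,z_L$ be independent standard Gaussians, and put $Z=\sum_k\theta_kz_k$ and
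$B=\sum_k\theta_k\beta_k(z)$.

\medskip\noindent\textbf{Step 1: an exact representation.} Let $\bQ_k$ project onto the span of
$\vv_1,\dots,\vv_k$, and write $\perp$ for complementary projectors. We claim that, given the first $k$
rounds, $\bP_k^\perp\XX\bQ_k^\perp$ is a standard Gaussian matrix between the ranges of these two
projectors.

Assume this for $k-1$. The vector $\bb_k$ is determined by the earlier rounds. So
$\bQ_{k-1}^\perp\XX^\top\bb_k$ is standard Gaussian in dimension $d-k+1$, and conditionally independent
of $\bP_k^\perp\XX\bQ_{k-1}^\perp$. Its direction is $\vv_k$; call its norm $\chi_k$. Given this vector,
$\bP_k^\perp\XX\vv_k$ and $\bP_k^\perp\XX\bQ_k^\perp$ are independent and standard Gaussian on their
respective spaces. This proves the claim. It also shows that $\bg_1,\dots,\bg_L$ are i.i.d.\
$\sN(\bm0,\id_n)$.

Each $\XX^\top\bb_j$ lies in the span of $\vv_1,\dots,\vv_j$. Hence $\bP_k\XX\vv_k=\chi_k\bb_k$, and
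\[
\XX\vv_k=\bg_k+\chi_k\bb_k-\bP_k\bm\omega_k .
\]
Here $\chi_k/\sqrt d\to1$ in probability and $\|\bP_k\bm\omega_k\|_2=O_P(1)$. By orthonormality and the
law of large numbers, $\|\bb_k-n^{-1/2}\beta_k(\bg_1,\dots,\bg_{k-1})\|_2=o_P(1)$. Therefore
\begin{equation}\label{eq:rep}
\big\|\XX\hat\ww-\bm Z-\sqrt{d/n}\,\bm B\big\|_2=o_P(\sqrt d),
\end{equation}
where the pairs $(Z_i,B_i)$ are i.i.d.\ copies of $(Z,B)$. This step uses only $n,d\to\infty$.

\medskip\noindent\textbf{Step 2: the limiting discrepancy.} Let $\rho$ be a smooth probability density
supported in $[-r^2,r^2]$, and let $f(z)=\int_z^\infty\rho$. By \eqref{eq:rep} and Taylor's formula,
\[
\int\rho\,U_{n,\hat\ww}\,\de t=\frac1{\sqrt{nd}}\sum_i\big(f(Z_i)-\E f(Z)\big)
+\frac1n\sum_if'(Z_i)B_i+o_P(1)=-\E[\rho(Z)B]+o_P(1).
\]
Suppose $\theta_L\ne0$, and note that $B$ does not depend on $z_L$. As $r\to0$, dominated convergence
gives
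\begin{equation}\label{eq:Gamma}
\E[\rho(Z)B]\to\Gamma:=\E\big[\phi_{\theta_L^2}(Z-\theta_Lz_L)\,B\big].
\end{equation}
By \eqref{eq:modulus}, $U_{n,\hat\ww}(0)\to-\Gamma$ in probability. It remains to make $\Gamma$
arbitrarily close to $\kappa_*$.

\medskip\noindent\textbf{Step 3: the fixed-point phase.} If $Y,Y'$ are centered and jointly Gaussian
with variance $q<1$ and covariance $s$, then
\begin{equation}\label{eq:heat}
\E[\phi_{1-q}(Y)\phi_{1-q}(Y')]=\xi'(s),\qquad\E[\phi_{1-q}'(Y)\phi_{1-q}'(Y')]=\xi''(s).
\end{equation}
The first expectation is the density at the origin of a standard Gaussian pair with correlation $s$.
The second is its derivative in $s$.

Set $B_1=\sqrt{q_0}$. Recursively, let $\beta_1,\dots,\beta_k$ be the Gram--Schmidt orthonormalization
of $B_1,\dots,B_k$ in $L^2$, and put
\[
A_k=\sum_{j\le k}\E[B_k\beta_j]\,z_j,\qquad B_{k+1}=\sqrt\pi\,\phi_{1-q_0}(A_k).
\]
(From here on, $B_k$ denotes this function of $z$.) Since $\E[B_k\beta_k]>0$, the function $B_{k+1}$
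depends on $z_k$ while its predecessors do not, so the recursion never degenerates. By construction
$\E[A_jA_k]=\E[B_jB_k]$, and \eqref{eq:heat} gives $\E B_k^2=q_0$ for all $k$. The numbers
$s_k=\E[B_kB_{k+1}]$ lie in $[0,q_0]$ and satisfy $s_{k+1}=\pi\xi'(s_k)$. By \eqref{eq:xi}, they
increase to $q_0$.

\medskip\noindent\textbf{Step 4: the incremental phase.} Fix $T$ and $M\ge2$, and keep
$\beta_1,\dots,\beta_{T+1}$ from Step 3. Put $L=T+M$, $\delta=(1-q_0)/M$, $q_j=q_0+j\delta$, and
$Y_j=A_T+\sqrt\delta\,(z_{T+1}+\dots+z_{T+j})$. Define
\[
\beta_{T+j+1}=z_{T+j}\,\frac{\phi_{1-q_{j-1}}'(Y_{j-1})}{\sqrt{\xi''(q_{j-1})}},\qquad1\le j\le M-1 .
\]
This function has unit norm by \eqref{eq:heat}. It is odd in $z_{T+j}$, on which its predecessors do
not depend, so the whole family is orthonormal. Take $\theta_j=\E[B_T\beta_j]$ for $j\le T$ and
$\theta_j=\sqrt\delta$ for $j>T$. Then
\[
\|\theta\|_2=1,\qquad B=B_T+\sqrt\delta\sum_{j=1}^M\beta_{T+j},\qquad
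\Gamma=\E[\phi_{1-q_{M-1}}(Y_{M-1})B].
\]
The sequence $\phi_{1-q_j}(Y_j)$, $0\le j<M$, is a martingale that starts at $B_{T+1}/\sqrt\pi$. So
$B_T$ contributes $s_T/\sqrt\pi$ to $\Gamma$, and $\beta_{T+1}$ contributes a nonnegative amount. For
the other terms, Gaussian integration by parts in $z_{T+j}$ and \eqref{eq:heat} give
$\E[\phi_{1-q_j}(Y_j)\beta_{T+j+1}]=\sqrt{\delta\,\xi''(q_{j-1})}$. Hence
\[
\Gamma\ge\frac{s_T}{\sqrt\pi}+\delta\sum_{j=0}^{M-2}\sqrt{\xi''(q_j)} .
\]
As $T,M\to\infty$, the right-hand side tends to \eqref{eq:integral}.\qed

\subsection{Proof of Corollary~\ref{cor:app}}

(a) The law of $y\xx$ satisfies both assumptions, and gives mass $1/2$ to every halfspace through the
origin. Apply Theorem~\ref{thm:ks} and \eqref{eq:lower} to it.

(b) Suppose that $\alpha_j\to\infty$ and that $P_j\in\cuF_{1,\alpha_j}$ satisfy
$\sqrt{\alpha_j}\,d_{\rm KS}(P_j,\sN(0,1))>\kappa_*+2\veps$. The distance $d_{\rm KS}$ is lower
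semicontinuous under weak convergence. So we can choose $d_j\ge j$ and $n_j\sim\alpha_jd_j$ for which
$\sqrt{n_j/d_j}\,D_{n_j}>\kappa_*+\veps$ with probability at least $1/2$. This contradicts
Theorem~\ref{thm:ks}.

Conversely, \eqref{eq:rep} shows that $P_\alpha=\Law(Z+B/\sqrt\alpha)$ belongs to $\cuF_{1,\alpha}$.
The function $f$ of Step 2 has total variation one. Therefore
\[
\sqrt\alpha\,d_{\rm KS}(P_\alpha,\sN(0,1))\ge\sqrt\alpha\,\E[f(Z)-f(Z+B/\sqrt\alpha)]
\to\E[\rho(Z)B]
\]
as $\alpha\to\infty$. By \eqref{eq:Gamma} and Step 4, the limit can be made larger than
$\kappa_*-\veps$.\qed

\section{Auxiliary lemmas}

\begin{lem}[Gaussian approximation]\label{lem:gauss}
For any laws $\nu$ and any admissible class $\cF$,
\[
\sup_{\cF}\GG_n=\E\sup_{\cF}\GG+o_P(\sqrt d).
\]
\end{lem}

\begin{proof}
The functions are uniformly bounded, so the Efron--Stein inequality gives
$\Var(\sup_{\cF}\GG_n)\le C$. It suffices to compare expectations. Fix $r$, and let $\cN$ be an
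$r$-net of $\cF$ in $L^2(\nu)$ with $|\cN|\le r^{-Cd}$. By \eqref{eq:modulus}, restricting to $\cN$
changes either expectation by at most $(Cr\sqrt{\log(1/r)}+o(1))\sqrt d$.

Put $b=\sqrt d\,(n/d)^{1/6}\le\sqrt n$ and $\Psi(y)=b^{-1}\log\sum_{f\in\cN}e^{by_f}$. Then
$0\le\Psi(y)-\max_fy_f\le b^{-1}\log|\cN|=o(\sqrt d)$. Write $\GG$ on $\cN$ as a sum of $n$ i.i.d.\
Gaussian vectors, and exchange these one at a time with the summands of $\GG_n$.

At a given step, let $y$ be the sum of the other $n-1$ summands, and let $\Delta$ be either of the two
vectors being exchanged. Both are independent of $y$, and their means and covariances agree. So the
Taylor expansions of $\E\Psi(y+\Delta)$ agree to second order. Let $\pi_f(y)\propto e^{by_f}$ be the
Gibbs probabilities. The third derivative of $s\mapsto\Psi(y+s\Delta)$ is $b^2$ times the third central
moment of $\Delta_f$ under $\pi(y+s\Delta)$. Its absolute value is at most
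\[
8b^2\sum_f\pi_f(y+s\Delta)|\Delta_f|^3
\le8b^2\sum_{f,f'}\pi_f(y)\pi_{f'}(y)\,e^{sb(\Delta_f-\Delta_{f'})}|\Delta_f|^3,
\]
where we applied Jensen's inequality to the normalizing constant. Each $\sqrt n\Delta_f$ is either
bounded or Gaussian with bounded variance, and $b\le\sqrt n$. For $s\in[0,1]$ the expectation is thus at
most $Cb^2n^{-3/2}$. The $n$ steps contribute
$Cb^2/\sqrt n=C\sqrt d\,(d/n)^{1/6}=o(\sqrt d)$ in total. Let $r\to0$.
\end{proof}

\begin{lem}[Comparison within groups]\label{lem:compare}
Let an admissible class $\cF$ be split into $e^{o(d)}$ groups. Let $H$ be a centered Gaussian process
on $\Sph$, and let $\vv:\cF\to\Sph$. Suppose that, uniformly over $f,f'$ in a common group,
\[
\Var_\nu(f-f')\le\E\big(H(\vv(f))-H(\vv(f'))\big)^2+o(1).
\]
Then $\E\sup_{\cF}\GG\le\E\sup H+o(\sqrt d)$.
\end{lem}

\begin{proof}
Restrict $\GG$ to an $r$-net of size at most $r^{-Cd}$, at a cost of $Cr\sqrt{d\log(1/r)}$. By
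\eqref{eq:SF}, the expected maximum over the net points in any one group is at most
$\E\sup H+o(\sqrt d)$, uniformly over groups. Each of these maxima is sub-Gaussian about its mean, with
bounded variance proxy. Maximizing over $e^{o(d)}$ groups therefore adds $o(\sqrt d)$ to the
expectation. Let $r\to0$.
\end{proof}

\end{document}
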